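# Multipliers vs. smooth penalties in convex optimization: the exact worst-case error

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Polyak's Nonlinear Rescaling (NR) method and the smoothing technique both reduce a convex program to a sequence of smooth unconstrained problems. We find the exact limit of this approach, in the worst case over all dimensions.

We consider methods that minimize $N$ functions $f(x)+P_s(c(x))$ and observe the data only at the minimizers. The penalties $P_s$ are arbitrary convex functions of the constraint vector, chosen adaptively and possibly at random. Their $p$-th derivatives have Lipschitz constants $M_s$ fixed in advance. If a dual solution has $\ell_\kappa$-norm at most $R$, where $\kappa=1+1/p$, then the least worst-case dual error is exactly $R^\kappa/A_N$, with $A_N$ given by a scalar recursion. For $p=2$ and $M_s=M$ this is asymptotically $R^{3/2}/\sqrt{MN^3}$.

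An explicit separable multipliers method attains this value. Hence coupled penalties, negative multipliers and randomization gain nothing, not even a constant factor.

If a minimization costs $M_s^\beta$, then a single penalty minimization is optimal for every budget exactly when $\beta\le1/(p+1)$. Also, on bound-constrained problems with bounded Hessian, Polyak's Log-Sigmoid method with large $k$ has a linear rate independent of the dimension. No method with uniformly Lipschitz penalty Hessians has such a rate.

**Key words.** nonlinear rescaling – smoothing technique – multipliers method – Log-Sigmoid transformation – lower complexity bound – duality

## 1. Introduction

A smooth penalty method gains accuracy by making its penalty sharper, which makes the unconstrained problem harder. Polyak [15] proposed to turn smoothing functions into constraint transformations and to update Lagrange multipliers instead. His Log-Sigmoid (LS) method uses the scaling rule $k_i=k/\lambda_i$ of Tseng and Bertsekas [16]. For each fixed problem he estimates the dual error by $o((ks)^{-1})$ under strict complementarity. Under the second order optimality conditions, and for large $k$, the rate is linear.

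The aim of [15] is to combine the speed of the Quadratic Augmented Lagrangian with the smoothness that Newton's method needs. However, the third derivative of the LS penalty is of order $k^2/\lambda_i$, which is unbounded on the passive constraints. This raises two questions. How much accuracy can any method obtain from $N$ minimizations of prescribed smoothness? When do several minimizations do better than one?

Exact answers to questions of this kind are known in the quadratic setting. Güler [7] accelerated the Quadratic Prox method, and Barré, Taylor and Bach [3] sharpened the estimate. Jang, Das Gupta and Ryu [10] proved that it is exactly optimal for the Euclidean prox oracle. The corresponding results for gradient methods are due to Kim and Fessler [11] and Drori [5].

Twice differentiable Lagrangians, such as Kiwiel's cubic one [12], correspond to nonquadratic prox methods. These can be accelerated under triangle scaling conditions [9], [18], and that technique already suggests the exponent $1+1/p$ found below. Lower bounds of order $1/N$ are known for a specially built kernel [4] and for the entropy [1]. Each of these bounds concerns one kernel and a gradient oracle, so they leave open what a better penalty could achieve.

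Our main contribution is the exact minimax error for every $N$, every order $p$ and every schedule $M_1,\dots,M_N$ fixed in advance. The minimum is taken over all convex penalties. They need not be separable or monotone, and for $p\ge2$ their Hessians are unrestricted. For $p=1$ the value agrees with [3], [10]. We know of no earlier exact result for $p\ge2$.

The upper bound is an estimate sequence argument in the manner of [7]. The new ingredient is a transformation for which the main step of that argument is an identity.

The lower bound uses a maximum of pieces that are revealed one at a time, as in [8], [14]. We borrow the truncated random run from [17], and from [6] the norm terms that decrease from piece to piece. The new ingredient is a large set of passive constraints among which the next active ones are hidden. Few of them can carry a noticeable multiplier, so the penalty must be nearly flat on their feasible side. Smoothness then limits its growth on the infeasible side, with the sharp constant.

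Sect. 2 describes the problems and the methods. The optimal method is given in Sect. 3. Sects. 4 and 5 prepare the lower bound, which is proved in Sect. 6. In Sect. 7 we compare multipliers methods with a single penalty minimization, and in Sect. 8 we return to the LS method.

## 2. Statement of the problem and the class of methods

Let $f$ be convex and $c_1,\dots,c_m$ concave, all continuously differentiable on $\mathbb R^n$. Consider

$$(\mathcal P)\qquad x^*\in X^*=\operatorname{Argmin}\{f(x)\mid c(x)\ge0\}$$

under the assumptions of [15]:

**A.** $X^*$ is nonempty and bounded.

**B.** There is a point at which all $c_i$ are positive.

Put $L(x,\lambda)=f(x)-(\lambda,c(x))$ and $d(\lambda)=\inf_xL(x,\lambda)$. The *dual error* of $\lambda\in\mathbb R^m_+$ is
$$\Delta(\lambda)=f(x^*)-d(\lambda).$$
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norm of multilinear forms.

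Fix integers $p,N\ge1$ and positive numbers $R,M_1,\dots,M_N$, and put $\kappa=1+1/p$. Let $\mathcal C_p(M)$ consist of the convex functions $P\in C^p(\mathbb R^m)$ with
$$\|D^pP(y)-D^pP(y')\|\le M\|y-y'\|.$$
A sum $\sum_iP_i(y_i)$ belongs to $\mathcal C_p(M)$ whenever each $P_i$ does, because $\sum_i|h^0_i\cdots h^p_i|\le\|h^0\|\cdots\|h^p\|$.

**Definition.** At step $s=1,\dots,N$ a *method* chooses $P_s\in\mathcal C_p(M_s)$. It receives a point
$$x^s\in\operatorname{Argmin}\{f(x)+P_s(c(x))\mid x\in\mathbb R^n\},\tag{1}$$
together with the values and all existing derivatives of $f$ and $c$ at $x^s$. If there is no minimizer, it is told so. After $N$ steps it returns $\hat\lambda\in\mathbb R^m_+$. Its choices may depend on the dimensions, on all earlier answers and on random bits.

We use three classes of problems, each containing problems of all dimensions.

- $\mathcal F(R)$ consists of the problems that satisfy A and B and have a dual solution with $\|\lambda^*\|_\kappa\le R$.
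- $\mathcal F_0(R)\subset\mathcal F(R)$ consists of those with $c(x)=x$, $f\in C^\infty$, $\nabla^2f\succ0$ and $x^*+\lambda^*>0$. They satisfy the standard second order optimality conditions.
- $\mathcal F_0(R,K)\subset\mathcal F_0(R)$ consists of those with $\|D^jf(x)\|\le K$ for all $x$ and $2\le j\le p+1$.

The *worst-case error* of a method on a class is the supremum of the expected value of $\Delta(\hat\lambda)$ over that class.

Finally, put $A_0=0$ and $A_s=A_{s-1}+a_s$, where $a_s$ is the unique positive root of
$$a_s^{p+1}=\theta M_s(A_{s-1}+a_s),\qquad \theta=\frac{(p+1)\kappa^p}{p!}.\tag{2}$$
Thus $\theta=4$ for $p=1$ and $\theta=27/8$ for $p=2$.

## 3. The averaged power transformation and its multipliers method

Let
$$H(z)=\max_{u\ge0}\{zu-u^\kappa\}=\frac{z_+^{p+1}}{(p+1)\kappa^p},\qquad H'(z)=(z_+/\kappa)^p.\tag{3}$$
Start with $\lambda^0=\zeta^0=0$. Given $\lambda^{s-1}\in\mathbb R^m_+$ and $\zeta^{s-1}\in\mathbb R^m$, define
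$$g_i(t)=\frac{A_{s-1}}{A_s}\lambda_i^{s-1}+\frac{a_s}{A_s}\int_0^1H'(\zeta_i^{s-1}-\tau a_st)\,d\tau,\qquad P_s(y)=-\sum_{i=1}^m\int_0^{y_i}g_i(t)\,dt.\tag{4}$$
Find $x^s$ from (1) and put
$$\lambda_i^s=g_i(c_i(x^s)),\qquad\zeta^s=\zeta^{s-1}-a_sc(x^s).\tag{5}$$

**Proposition 1.** *The functions (4) have the following properties.*

T1. *$g_i$ is nonnegative and nonincreasing.*

T2. *$P_s\in\mathcal C_p(M_s)$.*

T3. $-t\,\big(A_sg_i(t)-A_{s-1}\lambda_i^{s-1}\big)=H(\zeta_i^{s-1}-a_st)-H(\zeta_i^{s-1})$.

*Proof.* T1 holds because $H'$ is nonnegative and nondecreasing. In particular $P_s$ is convex. The function $H^{(p)}$ has Lipschitz constant $p!/\kappa^p$. So $g_i^{(p-1)}$ has Lipschitz constant
$$\frac{a_s}{A_s}\cdot\frac{p!}{\kappa^p}\cdot\frac{a_s^p}{p+1}=M_s,$$
which gives T2. T3 follows by evaluating the integral in the definition of $g_i$. ∎

**Theorem 1.** *Under A and B the method (1), (4), (5) is well defined. For $\bar x=A_N^{-1}\sum_sa_sx^s$ and all $u\in\mathbb R^m_+$,*
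$$L(\bar x,u)-d(\lambda^N)\le\|u\|_\kappa^\kappa/A_N.\tag{6}$$
*In particular, on $\mathcal F(R)$,*
$$\Delta(\lambda^N)\le f(\bar x)+R\,\|(-c(\bar x))_+\|_{p+1}-d(\lambda^N)\le R^\kappa/A_N.\tag{7}$$

*Proof.* 1) If $x^s$ exists, then $\lambda^s\ge0$ and $\nabla_xL(x^s,\lambda^s)=0$. Hence
$$d(\lambda^s)=L(x^s,\lambda^s).\tag{8}$$

We prove existence by induction, using the recession argument of [2]. Write
$$f+P_s(c)=\frac{A_{s-1}}{A_s}L(\cdot,\lambda^{s-1})+\frac{a_s}{A_s}\Big(f+\sum_i\pi_i(c_i)\Big).$$
Here each $\pi_i$ is convex and nonincreasing, with $\pi_i'(-\infty)=-\infty$ and $\pi_i'(+\infty)=0$. The first term vanishes for $s=1$ and is bounded below for $s>1$ by (8). So it suffices to show that the convex function in brackets is coercive.

Otherwise it is bounded above on a ray $x+\tau z$ with $z\ne0$. On this ray $f\ge-O(\tau)$ and $c_i\le O(\tau)$, hence $\pi_i(c_i)\ge-o(\tau)$. If $\lim c_i/\tau<0$ for some $i$, then $\pi_i(c_i)/\tau\to\infty$, which is impossible. Thus $\lim c_i/\tau\ge0$ for all $i$, and $\lim f/\tau\le0$. So $z$ is a recession direction of $X^*$, contrary to A.

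2) Use (8), the inequality $d(\lambda^{s-1})\le L(x^s,\lambda^{s-1})$ and T3:
$$A_sd(\lambda^s)-A_{s-1}d(\lambda^{s-1})\ge a_sf(x^s)+\sum_i\big(H(\zeta_i^s)-H(\zeta_i^{s-1})\big).$$
For $s=1$ the term containing $A_0$ is omitted. Summing over $s$ and applying (3), we get
$$A_Nd(\lambda^N)\ge\sum_sa_sf(x^s)+(\zeta^N,u)-\|u\|_\kappa^\kappa=\sum_sa_sL(x^s,u)-\|u\|_\kappa^\kappa.$$
Convexity of $L(\cdot,u)$ gives (6).

The middle expression in (7) is the maximum of $L(\bar x,u)-d(\lambda^N)$ over $u\ge0$, $\|u\|_\kappa\le R$. It is at least $\Delta(\lambda^N)$, because $L(\bar x,\lambda^*)\ge f(x^*)$. ∎

**Remark 1.** The method uses neither $R$ nor $N$. Its first step is the pure penalty method with
$$P_1(y)=\frac{M_1}{(p+1)!}\sum_i(-y_i)_+^{p+1}.\tag{9}$$

## 4. Flat segments of a smooth convex penalty

Let $P\in\mathcal C_p(M)$ and $r>0$. Denote by $\Lambda(y,r)$ the solution $\lambda$ of
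$$\lambda+\nabla P(y+r\lambda)=0.$$
It exists and is unique, since $y+r\lambda$ is the minimizer of $P(x)+\|x-y\|^2/(2r)$.

For $\lambda=\Lambda(y,r)$ and $\lambda'=\Lambda(y',r')$, monotonicity of $\nabla P$ gives $(\lambda-\lambda',\,y-y'+r\lambda-r'\lambda')\le0$. Therefore
$$r'\|\lambda-\lambda'\|\le\|y-y'\|+|r-r'|\,\|\lambda\|.\tag{10}$$

The next lemma says that if a multiplier hardly reacts to a slack of size $t$, then its reaction to a violation of size $t$ is essentially at most $Mt^p/p!$.

**Lemma 1.** *For any $p$ and $M,w,\mu,\delta>0$ there is $\eta\in(0,\delta]$, independent of $m$, with the following property. Let $P\in\mathcal C_p(M)$, $y\in\mathbb R^m$, $\|e\|=1$, $0\le t\le w$ and $\mu\le r\le2\mu$. If*
$$\big(\Lambda(y,r)-\Lambda(y+te,r),\,e\big)\le\eta,$$
*then*
$$\|\Lambda(y-te,r)-\Lambda(y,r)\|\le Mt^p/p!+\delta.$$

*Proof.* Let $\eta\le1$. The letter $C$ denotes constants that depend only on $p,M,w,\mu$.

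1) Put $\lambda_0=\Lambda(y,r)$ and $x_0=y+r\lambda_0$. Replacing $P$ by $P(x_0+\cdot)-P(x_0)+(\lambda_0,\cdot)$ replaces $\Lambda(\cdot,r)$ by $\Lambda(y+\cdot,r)-\lambda_0$. So we may assume that $y=0$, $\Lambda(0,r)=0$ and $P\ge0=P(0)$.

Put $\lambda^\pm=\Lambda(\pm te,r)$ and $x^\pm=\pm te+r\lambda^\pm$. By convexity,
$$0\le P(x^\pm)\le(\nabla P(x^\pm),x^\pm)=\mp t(\lambda^\pm,e)-r\|\lambda^\pm\|^2.$$
It follows that
$$\|x^\pm\|\le t,\qquad P(x^-)\le w^2/\mu,\qquad P(x^+)+r\|\lambda^+\|^2\le w\eta.\tag{11}$$

2) Let $v=x^++x^-=r(\lambda^++\lambda^-)$, so that $\|v\|\le2w$. Define
$$Q(\tau,\rho)=P(\tau x^++\rho v).$$
By (11) and convexity, $0\le Q\le C$ on the triangle with vertices $(0,0)$, $(1,0)$, $(-1,1)$. Also $D^pQ$ has Lipschitz constant at most $C$.

Hence the Taylor polynomial of $Q$ of degree $p$ at the origin is bounded by $C$ on this fixed triangle. Its coefficients are then bounded by $C$ too. Consequently $\nabla Q$ has Lipschitz constant at most $C$ on $[-1,1]^2$.

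Put $\chi(\tau)=\partial_\rho Q(\tau,0)=(\nabla P(\tau x^+),v)$. For $0\le\tau\le1$ we have $Q(\tau,0)\le w\eta$, and so
$$0\le Q(\tau,\pm\sqrt\eta)\le w\eta\pm\sqrt\eta\,\chi(\tau)+C\eta.$$
Thus $|\chi|\le C\sqrt\eta$ on $[0,1]$.

3) The function $\chi^{(p-1)}$ has Lipschitz constant at most $Mt^p\|v\|$. Fix $h\in(0,1]$ and interpolate $\chi$ at $p$ fixed distinct points of $[0,h]$. The remainder formula gives
$$|\chi(-1)|\le U\|v\|+C_h\sqrt\eta,\qquad U=(1+h)^pMt^p/p!,$$
where $C_h$ may also depend on $h$.

Convexity of $Q(-1,\cdot)$ gives
$$\chi(-1)\le\partial_\rho Q(-1,1)=-(\lambda^-,v)=-\|v\|^2/r+(\lambda^+,v).$$
Combining the last two inequalities with (11), we obtain
$$(\|v\|/r)^2\le U\,\|v\|/r+C_h\sqrt\eta.$$
Hence $\|\lambda^-\|\le\|v\|/r+\|\lambda^+\|\le U+C_h\eta^{1/4}$. It remains to take $h$ small and then $\eta$ small. ∎

## 5. A family of hard problems

Fix $\varepsilon\in(0,1)$ and put $E=R^\kappa/A_N$. Starting from $b_{N+1}=(1-\varepsilon/2)E$, define $b_s$ and $\bar w_s>0$ for $s=N,\dots,1$ by
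$$b_{s+1}=b_s\Big(1-\frac{a_s}{(p+1)A_s}\Big),\qquad\bar w_s^{\,p+1}=b_s(\kappa/a_s)^p.$$
These definitions and (2) give
$$\frac{M_s\bar w_s^{\,p+1}}{p!}=b_s-b_{s+1},\qquad\Big(\frac{b_s}{\bar w_s}\Big)^\kappa=\frac{a_sb_s}{\kappa}=A_sb_{s+1}-A_{s-1}b_s.$$
The last expressions add up to $A_Nb_{N+1}<R^\kappa$.

Take $w_s$ slightly smaller than $\bar w_s$ for $s\le N$, then $w_{N+1}$ large, and then $\sigma>0$ small. In this way we obtain
$$b_s-b_{s+1}>M_sw_s^{p+1}/p!+3\sigma,\qquad s=1,\dots,N,\tag{12}$$
$$\sum_{j=1}^{N+1}\Big(\frac{b_j+\sigma}{w_j}\Big)^\kappa\le R^\kappa,\qquad3\sigma\le\frac{\varepsilon E}2.\tag{13}$$
Next choose $\mu>0$ with
$$\mu\sum_{j=1}^{N+1}\Big(\frac{b_j}{w_j}+\frac{b_j^2}{w_j^2}\Big)\le\sigma.\tag{14}$$
Put $b_0=0$, $\nu=\mu/(N+1)$ and $\mu_j=2\mu-j\nu$ for $0\le j\le N+1$.

The positive integers $n_1,\dots,n_N,q,m$ will be chosen in Sect. 6, in this order. Put $n_{N+1}=0$ and $T=\sum_{j=1}^{N+1}(n_j+1)$. We always require $m\ge2Tq$.

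Let $I_j,J_j$, $1\le j\le N+1$, be pairwise disjoint subsets of $\{1,\dots,m\}$ with $|I_j|=q$ and $|J_j|=n_jq$. The sets $I_j$ will form the active set, and the $J_j$ will consist of passive constraints. Write $\mathbf 1_I$ for the indicator vector of $I$, $\mathbf 1$ for the vector of ones, and $\|\lambda\|_\circ=\|\lambda\|/\sqrt q$. Define
$$\gamma_0=\mu\mathbf 1,\qquad\gamma_j=\mu\mathbf 1+\sum_{l=1}^jw_l\mathbf 1_{J_l}-w_j\mathbf 1_{I_j}\quad(j\ge1),$$
$$\ell_j(\lambda)=b_j+q^{-1}(\gamma_j,\lambda)+\tfrac12\mu_j\|\lambda\|_\circ^2.\tag{15}$$

We combine these pieces by the usual regularized maximum
$$\Phi(u_0,\dots,u_s)=\mathbb E\max_{j\le s}(u_j+\xi_j),$$
where the $\xi_j$ are independent and have a common $C^\infty$ density supported in $[0,\sigma]$. It has the following properties.

S1. $\Phi$ is convex and $C^\infty$, and its gradient $(\alpha_0,\dots,\alpha_s)$ lies in the unit simplex.

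S2. $\max_ju_j\le\Phi(u)\le\max_ju_j+\sigma$.

S3. If $u_j<u_l-\sigma$ for some $l$, then $\alpha_j=0$, and deleting $u_j$ does not change the value.

Put
$$F_s=q\,\Phi(\ell_0,\dots,\ell_s),\qquad f_s=F_s^*,\qquad F=F_{N+1},\qquad f=f_{N+1},$$
where the star denotes the convex conjugate. Then
$$\nabla F_s(\lambda)=\sum_{j\le s}\alpha_j(\gamma_j+\mu_j\lambda),\qquad\nabla^2F_s\succeq\mu I.\tag{16}$$
So $\nabla F_s$ is a $C^\infty$ diffeomorphism of $\mathbb R^m$ with inverse $\nabla f_s$, and $\nabla^2f_s\succ0$. Since $F_s$ is finite, $f_s$ grows superlinearly. In particular $f_s+P$ has a unique minimizer for every finite convex $P$.

**Lemma 2.** *The problem $\min\{f(x)\mid x\ge0\}$ belongs to $\mathcal F_0(q^{1/\kappa}R)$. Its dual function is $-F$, and $F(\lambda^*)\le2\sigma q$.*

*Proof.* Assumptions A and B and the identity $d=-F$ follow from the preceding remarks. The dual solution $\lambda^*$ is the unique minimizer of $F$ on $\mathbb R^m_+$, and $x^*=\nabla F(\lambda^*)$.

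Let $z=\sum_{j\ge1}(b_j/w_j)\mathbf 1_{I_j}$. By (14), $\ell_j(z)\le\sigma$ for all $j$. Hence $F(\lambda^*)\le F(z)\le2\sigma q$.

If $i$ lies in none of the sets $I_j$, then $x_i^*\ge\mu$ by (16), so $\lambda_i^*=0$.

On $I_j$ the coordinates of $\lambda^*$ have a common value $t_j$, by symmetry and uniqueness. If $t_j=0$, then $F(\lambda^*)\ge qb_j>2\sigma q$, a contradiction. Thus $t_j>0$, which proves strict complementarity.

For $i\in I_j$ we now have $x_i^*=0$, and (16) forces $\alpha_j>0$. By S3,
$$-\sigma\le\ell_j(\lambda^*)-\ell_0(\lambda^*)\le b_j-w_jt_j.$$
Together with (13) this gives $\|\lambda^*\|_\kappa^\kappa\le qR^\kappa$. ∎

To remove the factor $q$, put
$$\tilde f(x)=q^{-1}f\big(q^{1/(p+1)}x\big).\tag{17}$$
This change of scale multiplies the multipliers by $q^{-1/\kappa}$ and the dual errors by $q^{-1}$. Applied to penalties, it maps $\mathcal C_p(M)$ onto itself.

**Lemma 3.** *The problem $\min\{\tilde f(x)\mid x\ge0\}$ belongs to $\mathcal F_0(R)$. If $p\ge2$ and $K>0$, it belongs to $\mathcal F_0(R,K)$ for all $q\ge q_0$, where $q_0$ does not depend on $m$ or on the choice of the sets.*

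*Proof.* The first statement follows from Lemma 2.

Let $\hat F(u)=q^{-1}F(\sqrt q\,u)$. As functions of $u$, the differences $\ell_j-\ell_0$ are
$$b_j+\big((\gamma_j-\gamma_0)/\sqrt q,\ u\big)-\tfrac12j\nu\|u\|^2.$$
The norms of their linear coefficients do not depend on $q$, $m$ or the sets. So outside a ball of fixed radius they are below $-\sigma$ for all $j\ge1$.

Now $\hat F=\ell_0+\Phi(0,\ell_1-\ell_0,\dots,\ell_{N+1}-\ell_0)$, and the second term is constant outside that ball. Hence each derivative of $\hat F$ of order at least two is bounded independently of $q$, $m$ and the sets. Also $\nabla^2\hat F\succeq\mu I$.

Differentiating $\nabla^2\hat f=(\nabla^2\hat F\circ\nabla\hat f)^{-1}$ gives such bounds for $\hat f=\hat F^*$ as well. Finally,
$$\tilde f(x)=\hat f\big(q^{1/(p+1)-1/2}x\big),$$
and the exponent of $q$ is negative for $p\ge2$. ∎

## 6. The lower bound

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a dimension $m$ with the following property. For every method there is a problem in $\mathcal F_0(R)$ of dimension $m$ on which*
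$$\Delta(\hat\lambda)\ge(1-\varepsilon)R^\kappa/A_N$$
*with probability at least $1-\varepsilon$. If $p\ge2$, the same holds for $\mathcal F_0(R,K)$ with any $K>0$.*

*Proof.* Choose the sets $I_j,J_j$ uniformly at random. By averaging, it suffices to treat deterministic methods and to compute probabilities with respect to the sets. By (17) we may work with $f$ and prove the bound $(1-\varepsilon)qE$.

Consider an *auxiliary run* in which step $s$ is answered with $f_s$ in place of $f$. In this run $P_s$ depends only on the sets with subscripts less than $s$. The vectors $x^s$ and $\lambda^s=\nabla f_s(x^s)$ depend only on those with subscripts at most $s$. The output $\hat\lambda$ does not depend on $I_{N+1}$.

1) *The multipliers on $I_s$.* We show that, in the auxiliary run,
$$\frac{w_s}q\sum_{i\in I_s}\lambda_i^s\le\frac{M_sw_s^{p+1}}{p!}+\sigma+\frac\nu4\|\lambda^s\|_\circ^2\tag{18}$$
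except with probability $C/\sqrt{n_s}$. Here $C$ may depend on $n_1,\dots,n_{s-1}$, but not on $n_s,\dots,n_N,q,m$.

Condition on the earlier sets. This fixes $P_s$ and the corresponding map $\Lambda$. Write $I=I_s$, $J=J_s$, $w=w_s$, and put
$$B=4w/\nu,\qquad\delta=\sigma/(4w),\qquad B'=B+\delta+2w/\mu.$$
Take $\eta$ from Lemma 1 with $M=M_s$. The left side of (18) is at most $w\|\lambda^s\|_\circ$, so (18) holds whenever $\|\lambda^s\|_\circ\ge B$.

We have $\lambda^s=-\nabla P_s(x^s)$ and $x^s=\nabla F_s(\lambda^s)$. Hence (16) gives
$$\lambda^s=\Lambda\big(y+t(\mathbf 1_J-\mathbf 1_I),r\big)\quad\text{for some }(y,t,r)\in Y\times[0,w]\times[\mu,2\mu].\tag{19}$$
Here $Y$ is the convex hull of $\gamma_0,\dots,\gamma_{s-1}$ and $\mu\mathbf 1+\sum_{l<s}w_l\mathbf 1_{J_l}$. It is fixed by the conditioning and has dimension at most $s$. Its diameter in $\|\cdot\|_\circ$ is at most $C$.

So the parameter set in (19) contains a net of at most $C\sqrt{n_s}$ points, chosen independently of $I$ and $J$, with the following property. For every $(y,t,r)$ some net point $(y',t',r')$ satisfies
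$$\|y-y'\|_\circ+|t-t'|\sqrt{n_s+1}+|r-r'|B\le\mu\delta.\tag{20}$$

Fix a net point. For $i\in I$ put
$$u^i=\Lambda\big(y'+t'(\mathbf 1_J-\mathbf 1_{I\setminus\{i\}}),r'\big),\qquad v^i=\Lambda\big(y'+t'(\mathbf 1_{J\cup\{i\}}-\mathbf 1_{I\setminus\{i\}}),r'\big).$$
Call $i$ *bad* if one of these two vectors has $\|\cdot\|_\circ$-norm at most $B'$ and its $i$-th coordinate exceeds $\eta/2$ in modulus. A vector of such norm has at most $4qB'^2/\eta^2$ coordinates that large.

Order $I$ at random and let $i$ be its element in a given position.

- Given $J$ and $I\setminus\{i\}$, the vector $u^i$ is fixed, and $i$ is uniform on at least $m/2\ge n_sq$ indices.
- Given $J\cup\{i\}$ and $I\setminus\{i\}$, the vector $v^i$ is fixed, and $i$ is uniform on $n_sq+1$ indices.

So $i$ is bad with probability at most $8B'^2/(\eta^2n_s)$. By Markov's inequality, more than $q(\delta/B')^2$ indices are bad with probability at most $C/n_s$. Except with probability $C/\sqrt{n_s}$, this happens at no net point.

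Assume that it happens at no net point and that $\|\lambda^s\|_\circ<B$. Take a net point as in (20) and put
$$\lambda'=\Lambda\big(y'+t'(\mathbf 1_J-\mathbf 1_I),r'\big).$$
By (10), $\|\lambda'-\lambda^s\|_\circ\le\delta$, and $\lambda'$ and all $u^i,v^i$ have $\|\cdot\|_\circ$-norm at most $B'$.

If $i$ is not bad, then $|u^i_i|\le\eta/2$ and $|v^i_i|\le\eta/2$. Apply Lemma 1 at the point $y'+t'(\mathbf 1_J-\mathbf 1_{I\setminus\{i\}})$, with $e$ the $i$-th coordinate vector. It yields
$$\lambda_i'\le M_sw^p/p!+2\delta.$$
By the Cauchy–Schwarz inequality, the bad indices contribute at most $\delta$ to $q^{-1}\sum_{i\in I}\lambda'_i$. Therefore
$$q^{-1}\sum_{i\in I}\lambda_i^s\le M_sw^p/p!+4\delta,$$
which implies (18).

Choose $n_1,\dots,n_N$ successively so that each inequality (18) fails with probability at most $\varepsilon/(2N)$. Then fix $q$, taking $q\ge q_0$ from Lemma 3 if $K$ is prescribed.

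2) *The multipliers on later sets.* Let $Z_s$ be the union of the sets $I_j,J_j$ with $j>s$. Let $u$ be a vector determined by the sets with subscripts at most $s$. Given those sets, each element of $Z_s$ is uniform on at least $m/2$ indices. Hence
$$\mathbb E\ q^{-1}\sum_{i\in Z_s}|u_i|\le2T\sqrt{q/m}\,\|u\|_\circ.$$
By Markov's inequality, for $m$ large enough,
$$\frac{\max_jw_j}q\sum_{i\in Z_s}|u_i|\le\sqrt{\sigma\nu}\,\|u\|_\circ\le\sigma+\frac\nu4\|u\|_\circ^2\tag{21}$$
except with probability $\varepsilon/(2N+2)$.

Apply this to $u=\lambda^s$ for $s=1,\dots,N$, and to $u=\hat\lambda$ with $s=N$. With probability at least $1-\varepsilon$, all these inequalities and all inequalities (18) hold. We assume this from now on.

3) *The auxiliary run is the true run.* For $j>s$, formulas (15), (18), (21) and (12) give
$$\ell_j(\lambda^s)-\ell_s(\lambda^s)\le b_{s+1}-b_s+\frac{M_sw_s^{p+1}}{p!}+2\sigma<-\sigma.$$
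The quadratic terms of (18) and (21) are absorbed because $\mu_j\le\mu_s-\nu$.

By S3, $F=F_s$ near $\lambda^s$. Both gradients are diffeomorphisms, so $f=f_s$ near $x^s$. Thus $x^s$ also minimizes $f+P_s$, and the two answers at step $s$ coincide. By induction, so do the two runs.

4) *The error.* Since $\hat\lambda\ge0$ and $\mu_{N+1}=\mu\ge\nu$, S2 and (21) give
$$F(\hat\lambda)\ge q\,\ell_{N+1}(\hat\lambda)\ge q(b_{N+1}-\sigma).$$
By Lemma 2 and (13),
$$\Delta(\hat\lambda)=F(\hat\lambda)-F(\lambda^*)\ge q(b_{N+1}-3\sigma)\ge(1-\varepsilon)qE.\qquad∎$$

Theorems 1 and 2 together give our main result.

**Corollary.** *On $\mathcal F(R)$ and on $\mathcal F_0(R)$ the least worst-case error of a method is exactly*
$$R^\kappa/A_N,$$
*and the method (1), (4), (5) attains it. For $p\ge2$ the same is true on $\mathcal F_0(R,K)$ for every $K>0$.*

## 7. Multipliers vs. a single penalty

We can now decide when it pays to divide the work among several minimizations. The strict comparison in part 2 below requires the exact value, not only its order.

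**Theorem 3.** *Let $S=\sum_{s=1}^N(\theta M_s)^{1/(p+1)}$.*

1) *We have*
$$(S/\kappa)^\kappa\le A_N\le S^\kappa,\tag{22}$$
*with equality on the right exactly when $N=1$. If all $M_s$ equal $M$, then $A_N/(S/\kappa)^\kappa\to1$ as $N\to\infty$.*

*Now let step $s$ cost $M_s^\beta$, where $\beta>0$. Consider worst-case errors on $\mathcal F(R)$ for schedules fixed in advance with $\sum_sM_s^\beta\le W$.*

2) *If $\beta\le1/(p+1)$, then one minimization with the penalty (9) and $M_1=W^{1/\beta}$ is strictly better than every method with $N\ge2$.*

3) *If $\beta>1/(p+1)$, then the best single minimization has error of order $W^{-1/(p\beta)}$ as $W\to\infty$. The method (1), (4), (5) with $M_s=1$ has the smaller error $O(W^{-\kappa})$.*

*Proof.* 1) By (2), the $s$-th term of $S$ is $S_s=a_sA_s^{-1/(p+1)}$. Since $1/\kappa=1-1/(p+1)$,
$$S_s/\kappa\le A_s^{1/\kappa}-A_{s-1}^{1/\kappa}\le S_s.$$
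The left inequality follows from concavity of $t^{1/\kappa}$. The right one follows from $A_{s-1}^{1/\kappa}\ge A_{s-1}A_s^{-1/(p+1)}$ and is strict exactly when $s\ge2$. Summation gives (22).

For constant $M_s$ we have $a_s/A_s=S_sA_s^{-1/\kappa}\to0$. So the left inequality becomes an equality in the limit.

2) In this case $\sum_sM_s^{1/(p+1)}\le W^{1/(\beta(p+1))}$. Apply part 1 and the Corollary.

3) A single step has $A_1\le(\theta W^{1/\beta})^{1/p}$, with equality when the whole budget is used. With $M_s=1$ we can take $N=\lfloor W\rfloor$ and use (22). Finally, $1/(p\beta)<\kappa$. ∎

For Lipschitz Hessians the critical exponent is $\beta=1/3$. In that case $S/\kappa=\sum_sM_s^{1/3}$, so for $M_s=M$ the minimax error is asymptotically $R^{3/2}/\sqrt{MN^3}$.

## 8. Consequences for the Log-Sigmoid multipliers method

The LS transformation of [15] is $\psi(t)=2\ln\big(2/(1+e^{-t})\big)$ for $t\ge-\ln2$. It is continued to the left by a parabola so that $\psi\in C^2$. The LS Lagrangian is the function in (1) with
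$$P(y)=-\sum_i\lambda_ik_i^{-1}\psi(k_iy_i),\qquad\lambda_i,k_i>0.\tag{23}$$
We have $|\psi''|\le1/2$, and $\psi''$ has Lipschitz constant $1/(3\sqrt3)<1/5$. Therefore
$$P\in\mathcal C_1\big(\tfrac12\max_i\lambda_ik_i\big)\cap\mathcal C_2\big(\tfrac15\max_i\lambda_ik_i^2\big).\tag{24}$$

The LS method takes $k_i^s=k/\lambda_i^s$ and $\lambda_i^{s+1}=\lambda_i^s\psi'(k_i^sc_i(x^{s+1}))$. By Theorem 1 of [15], it is well defined under A and B for every $\lambda^0>0$, and
$$\lambda^{s+1}=\operatorname{argmax}\Big\{d(\lambda)-k^{-1}\sum_i(\lambda_i^s)^2\varphi(\lambda_i/\lambda_i^s)\ \Big|\ \lambda\ge0\Big\}.\tag{25}$$
Here $\varphi(t)=t\ln t+(2-t)\ln(2-t)$ on $[0,4/3]$, continued as a $C^2$ function with $\varphi''=9/4$.

**Theorem 4.** *Let $p=2$ and consider the class $\mathcal F_0(R,K)$.*

1) *The LS method with $\|\lambda^0\|\le R$ satisfies, in every dimension,*
$$\Delta(\lambda^N)\le\frac{R^2}K\Big(\frac{3K}k\Big)^N.$$

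2) *Let $G>0$ be independent of the dimension. Every method that uses penalties (23) with $\lambda_ik_i^2\le G$ has worst-case error at least*
$$R^{3/2}G^{-1/2}N^{-3/2},$$
*however it chooses the multipliers and the scaling parameters.*

3) *Every method with penalties $P_s\in\mathcal C_2(M_s)$ and worst-case error at most $\epsilon$ has*
$$\sum_sM_s^{1/3}\ge\tfrac23R\,\epsilon^{-2/3}.$$

*Proof.* 1) We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''\le9/4$ on $[1,\infty)$. For $0\le r\le1$,
$$\varphi(1-r)=\sum_{j\ge1}\frac{r^{2j}}{j(2j-1)}\le(2\ln2)\,r^2.$$
Thus $0\le\varphi(t)\le\frac32(t-1)^2$ for all $t\ge0$. Comparison with $\lambda^*$ in (25), as in Sect. 9 of [15], gives
$$\Delta(\lambda^{s+1})\le\frac3{2k}\|\lambda^s-\lambda^*\|^2.$$

For $\lambda\ge0$, evaluate $L(\cdot,\lambda)$ at $x^*+(\lambda-\lambda^*)/K$. Since $\nabla f(x^*)=\lambda^*$ and $\nabla^2f\preceq KI$, we get
$$\Delta(\lambda)\ge\|\lambda-\lambda^*\|^2/(2K).$$
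Hence $\Delta(\lambda^{s+1})\le(3K/k)\Delta(\lambda^s)$.

Both $\lambda^0$ and $\lambda^*$ are nonnegative and have Euclidean norm at most $R$. So $\|\lambda^0-\lambda^*\|^2\le2R^2$ and $\Delta(\lambda^1)\le3R^2/k$, which completes part 1.

2), 3) By the Corollary and (22), the worst-case error is at least
$$R^{3/2}\Big(\tfrac32\sum_sM_s^{1/3}\Big)^{-3/2}.$$
This gives part 3. Part 2 follows with $M_s=G/5$ from (24), since $5>27/8$. ∎

A natural safeguard is to replace the scaling rule by $k_i=k/\max\{\lambda_i,\underline\lambda\}$ with a fixed $\underline\lambda>0$. Part 2 then applies with $G=k^2/\underline\lambda$. The safeguard destroys the dimension-free linear rate that part 1 gives for $k>3K$, and no other multiplier update restores it.

**Remark 2.** With the original rule $k_i\lambda_i=k$, the penalty lies in $\mathcal C_1(k/2)$. So every method built on these Lagrangians has worst-case error at least $R^2/(2kN^2)$ on the problems with $\|\lambda^*\|\le R$.

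**Remark 3.** Suppose the penalties of a method lie in $\mathcal C_p(M^{(p)})$ for every $p$, with constants independent of $s$, $N$ and $m$. The unmodified Log-Sigmoid function with bounded $\lambda_i$ and $k_i$ is an example. The $\ell_{1+1/p}$-balls shrink as $p$ grows. Hence, by Theorem 2 and (22), such a method has no dimension-free bound $O(N^{-1-\epsilon})$ on any of these balls, for any $\epsilon>0$.

## 9. Concluding remarks

Prescribed smoothness determines the best worst-case accuracy exactly, and a separable method with nonnegative multipliers already attains it. The LS method escapes the bound for $p=2$ because its third derivatives are not uniformly bounded. By Theorem 4, any method with a dimension-free linear rate has to give up such a bound.

The results concern the worst case over all dimensions, and the dimension in Theorem 2 grows very rapidly with $N$. They do not conflict with the estimates of [15] for a fixed problem, whose constants depend on that problem. As in [15], an exact minimization counts as one step. Information gathered inside that minimization is not modelled, and the cost in Sect. 7 ignores warm starts. Rates for Newton-type methods in terms of the Lipschitz constant of the Hessian, such as those in [13], indicate which exponents $\beta$ are relevant.

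We leave open the exact error for a fixed number of constraints, and the exact error when the constants $M_s$ are chosen adaptively under a budget.
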